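# Linear Reducibility Implies Lindblad Reducibility for Long-Time Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear model reduction of a Lindblad equation can be very accurate, but its output need not be completely positive. We show that, for the long-time dynamics, complete positivity can be restored at any accuracy for a polynomial cost in dimension. Let $\mathcal L$ be a time-independent Lindblad generator in finite dimension. Suppose that, at a single time $\tau$, the channel $e^{\tau\mathcal L}$ is within $1/2$ in diamond norm of a linear map of rank $r$. For $0<\delta\le 1/2$, put $\ell=\ln(2r/\delta)$. We construct a Lindblad generator on a space of dimension polynomial in $r$ and $\ell$, together with reduction and injection channels, that reproduces $e^{t\mathcal L}$ within $\delta$ for all times beyond a waiting time $O(r\ell^5\tau)$. A second construction shortens the waiting time to $O(\ell^2\tau)$, with dimension $\exp O(\ell^2/\sqrt\delta)$. The constants depend neither on the original dimension nor on the norm of $\mathcal L$, and no gap between retained and discarded modes is assumed. We apply the result to adiabatic elimination at arbitrary order, to dynamics of bounded entanglement-assisted capacity, and to a dissipative spin chain with an arbitrary Hamiltonian.

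## 1 Introduction

A Markovian open quantum system often forgets most of its initial condition long before it reaches a steady state. Model reduction seeks an equation for the information that remains. For numerical prediction, any small linear equation will do. To interpret that equation as a device, or to run it on a quantum simulator, one needs more: its generator should be of Lindblad form, and the maps connecting it to the original system should be completely positive and trace preserving (CPTP).

Accuracy and complete positivity are known to compete. Exact algebraic reduction [2] achieves both, but needs a structure that a small perturbation may destroy. Adiabatic elimination [3] can be carried to any order, yet in some models no choice of coordinates makes the fourth-order generator Lindbladian [4]. Effective generators that stay accurate for all times meet a similar obstruction [5]. The slow spectral subspace describes metastability [7] and can be computed without perturbation theory [6], but the projection onto it is not CPTP in general.

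The starting point of this paper is the work of Grigoletto, Sarlette, Ticozzi and Viola [1]. They show that the undamped modes of a Lindblad generator, which span its *center manifold*, form a unitarily evolving quantum system. They also project a perturbed generator onto the unperturbed center manifold, which gives a first-order Lindblad model with finite-time error bounds. They leave open the extension to higher orders and, more broadly, the tradeoff between accuracy and complete positivity.

A non-perturbative line of work treats channels $\Phi$ for which $\eta=\|\Phi^2-\Phi\|_\diamond$ is small. Kitaev [8] factors such channels approximately through an algebra. Li, Lin and Ragone [9] obtain, for bounded slow rank, a discrete-time reduced model with error $O(k\eta^{1/3})$ after $k$ steps. The approximate models of [1, 9] have the same linear dimension as the slow subspace. Their error bounds, however, are set by a small parameter of the system and grow with time.

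Here we show that both limitations disappear if the reduced system may be polynomially larger. Our contribution has two parts.

(i) We prove that, in finite dimension, one crude linear approximation at one time yields Lindblad models of every accuracy, valid for all times beyond a waiting time (Theorem 1). If the linear approximation has rank $r$ and diamond-norm error $1/2$, then $O(\log r+\log\log(2/\delta))$ qubits suffice for error $\delta$. The linear approximation need not be positive, trace preserving, or compatible with the semigroup law. Conversely, every Lindblad model is a linear model.

(ii) We verify the hypothesis in three settings. For perturbations that are small compared with the unperturbed relaxation rate, we obtain CPTP reductions of arbitrary order, of a size independent of the eliminated system. For general generators, we bound the number of reduced qubits in terms of the entanglement-assisted capacity at one time. For unital generators, we give a criterion that does not involve the Hamiltonian.

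Classical precedents include the approximation of diffusions by finite hidden Markov models [10] and the compression of reversible chains [11]. Our proof adapts the splitting method for Markov chains [13]. We find the quantum splitting by squaring an operator of low Schmidt rank, a device used for purifications in [12]. For the short waiting time we use Chebyshev filters, as in proofs of area laws [14].

Section 2 defines the two notions of reducibility. Section 3 states the main theorem and its applications. Section 4 describes the construction and derives the theorem from three propositions. The appendices contain the technical tools, the remaining proofs, and the spin-chain estimates.

## 2 Quantum dynamical semigroups and reduced models

### 2.1 Channels and semigroups

Let $\mathcal H=\mathbb C^n$, let $\mathcal L$ be a time-independent Lindblad generator on $\mathfrak B(\mathcal H)$, and write $\Phi_t=e^{t\mathcal L}$. A *channel* is a CPTP map, and HP means Hermiticity preserving. The *rank* of a superoperator is its rank as a linear map, not its number of Kraus operators. We write $\mathcal A\preceq\mathcal B$ if $\mathcal B-\mathcal A$ is CP. For a state $\sigma$ we put $\mathcal S_\sigma(X)=\sigma\operatorname{tr}X$.

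Schatten norms of operators are denoted by $\|\cdot\|_p$. For superoperators, $\|\cdot\|$ is the diamond norm. The Choi matrix, and its version weighted by a state $\rho$, are
$$
C[\mathcal A]=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal A(|i\rangle\langle j|),\qquad
C_\rho[\mathcal A]=(\rho^{1/2}\otimes\mathbb 1)\,C[\mathcal A]\,(\rho^{1/2}\otimes\mathbb 1).
$$
The diamond norm is submultiplicative. It equals $\max_\rho\|C_\rho[\mathcal A]\|_1$ for HP maps and $\|\mathcal A^\dagger(\mathbb 1)\|_\infty$ for CP maps [15]. All constants implied by $O(\cdot)$ are absolute.

### 2.2 Linear and Lindblad reducibility

**Definition 1.** Let $r\ge1$ be an integer and $\tau>0$. The generator $\mathcal L$ is *$(r,\tau)$-reducible* if $\|\Phi_\tau-\mathcal A\|\le 1/2$ for some superoperator $\mathcal A$ of rank at most $r$.

Any linear reduced model with $r$ variables that reconstructs the evolution within $1/2$ at some time provides such an $\mathcal A$.

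**Definition 2.** A *Lindblad model* of dimension $m$ consists of a time-independent Lindblad generator $\check{\mathcal L}$ on $\mathfrak B(\mathbb C^m)$, a reduction channel $\mathcal R:\mathfrak B(\mathcal H)\to\mathfrak B(\mathbb C^m)$, and an injection channel $\mathcal J:\mathfrak B(\mathbb C^m)\to\mathfrak B(\mathcal H)$. It has *error $\delta$ on an interval $I$* if
$$
\big\|\Phi_t-\mathcal J\,e^{t\check{\mathcal L}}\,\mathcal R\big\|\le\delta\qquad\text{for all }t\in I.
$$
The model is *unitary* if $\check{\mathcal L}=-i[\check H,\cdot\,]$. In that case we write $\mathcal U_t=e^{t\check{\mathcal L}}$.

We use the following known result [1, Proposition 1 and Theorem 1], which builds on [16]. Let $\mathscr C$ be the span of the eigenoperators of $\mathcal L$ with eigenvalues on the imaginary axis, and let $\mathcal P_{\mathscr C}$ be the corresponding spectral projector. Then $\mathcal P_{\mathscr C}$ is a channel, and
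$$
\lim_{t\to\infty}\Phi_t(\mathcal I-\mathcal P_{\mathscr C})=0,\qquad \Phi_t\mathcal P_{\mathscr C}=\mathcal J\,\mathcal U_t\mathcal R\quad(t\ge0) \tag{1}
$$
for a unitary model of dimension at most $\dim\mathscr C$.

## 3 Lindblad model reduction at arbitrary accuracy

### 3.1 The reduction theorem

**Theorem 1 (Linear reducibility implies Lindblad reducibility).** *Let $\mathcal L$ be an $(r,\tau)$-reducible Lindblad generator in any finite dimension. Let $0<\delta\le1/2$ and $\ell=\ln(2r/\delta)$. For each of the following pairs of bounds, there is a Lindblad model of dimension $m$ with error $\delta$ on $[t_*,\infty)$:*

*(a) $\;m=O(r^8\ell^{16})$ and $t_*=O(r\,\ell^5\,\tau)$;*

*(b) $\;\ln m=O(\ell^2/\sqrt\delta)$ and $t_*=O(\ell^2\,\tau)$.*

The proof is given in Section 4. In the other direction, a model of dimension $m$ with error $1/2$ at time $t_*$ makes $\mathcal L$ $(m^2,t_*)$-reducible. The two notions of reducibility are thus equivalent up to polynomial changes of size and waiting time.

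*Remark 1 (Scope).* Some waiting time is unavoidable, since $\Phi_0=\mathcal I$ is at distance at least $1$ from every map of rank below $n^2$. After the waiting time, the bound covers all initial states, including those entangled with a reference, however slow the remaining decay and however fast the remaining oscillations. Unlike the projection-based models of [1, 9], ours need not satisfy $\mathcal R\mathcal J=\mathcal I$ or $\check{\mathcal L}=\mathcal R\mathcal L\mathcal J$. We do not claim an efficient algorithm for finding them, and the exponents are not optimized.

### 3.2 Sufficient conditions and adiabatic elimination

**Proposition 1 (Criteria for reducibility).**

1. *Let $\mathcal L_0$ be a Lindblad generator with center manifold $\mathscr C_0$. If $\|e^{\tau\mathcal L_0}(\mathcal I-\mathcal P_{\mathscr C_0})\|\le1/4$ and $\tau\|\mathcal L-\mathcal L_0\|\le1/4$, then $\mathcal L$ is $(\dim\mathscr C_0,\tau)$-reducible.*
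2. *Let $C_E$ be the entanglement-assisted capacity of $\Phi_\tau$, that is, the largest mutual information in bits of the states $C_\rho[\Phi_\tau]$ [17]. Then $\mathcal L$ is $(2^{O(C_E+1)},4\tau)$-reducible.*
3. *Let $\mathcal L(\mathbb 1)=0$ and $\Delta>0$. Suppose that $(\mathcal L+\mathcal L^\dagger)/2$ has at most $r_0$ eigenvalues above $-\Delta$, counted with multiplicity. Then $\mathcal L$ is $(2r_0,\,2\Delta^{-1}\ln 2n)$-reducible.*

A proof is included in Appendix B. By the second criterion, a system that can carry only $C_E$ bits across a time $\tau$ follows, within $\delta$ and after a waiting time, a Lindblad equation on $O(C_E+\log\log(2/\delta))$ qubits. The first criterion and Theorem 1(a) give the following.

**Corollary 1 (CPTP elimination at any order).** *Let $\mathcal L_0$ be a Lindblad generator with $r=\dim\mathscr C_0$ and $\|e^{\tau\mathcal L_0}(\mathcal I-\mathcal P_{\mathscr C_0})\|\le1/4$. Let $\mathcal L$ be a Lindblad generator with $\tau\|\mathcal L-\mathcal L_0\|\le\varepsilon$, where $0<\varepsilon\le1/4$. For any $p\ge1$, put $\ell=\ln 2r+p\ln(1/\varepsilon)$. Then $\mathcal L$ has a Lindblad model of dimension $O(r^8\ell^{16})$ with error $\varepsilon^p$ on $[t_*,\infty)$, where $t_*=O(r\ell^5\tau)$.*

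The center manifold may contain oscillating modes. For fixed $r$ and $p$ and small $\varepsilon$, the waiting time is much shorter than the perturbative time scale $\tau/\varepsilon$. The dimension bound does not involve $n$, so it is useful when the eliminated system is large. There is no conflict with the obstruction in [4], which keeps the reduced space equal to the unperturbed one.

### 3.3 Case study: incoherent hopping with an arbitrary Hamiltonian

Consider $N\ge3$ spins $1/2$ on a ring, with the dissipator used in [1, Section 3.2]:
$$
\mathcal L=-i[H,\cdot\,]+\sum_{j=1}^N\mathcal D_{L_j},\qquad L_j=\sqrt\gamma\,\sigma_+^{(j)}\sigma_-^{(j+1)},\qquad\gamma>0, \tag{2}
$$
where $\mathcal D_L(X)=LXL^\dagger-\frac12\{L^\dagger L,X\}$.

**Corollary 2 (Reduction of the spin chain).** *For every Hamiltonian $H$ and $0<\delta\le1/2$, the generator (2) has a Lindblad model of dimension $O(N^8\ell^{16})$ with error $\delta$ on $[t_*,\infty)$, where $\ell=\ln(N/\delta)$ and $t_*=O(N^4\ell^5/\gamma)$.*

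The proof is in Appendix C. At fixed accuracy, $N$ spins are replaced by $O(\log N)$ qubits. This includes the disordered XXZ chains of [1] at every disorder strength. For weak disorder, one model describes both the long-lived oscillations and their eventual decay.

## 4 Construction of the reduced model

### 4.1 Unitary models on finite windows

The mechanism is easiest to see for a channel $\Phi$ of rank exactly $r$. Such a channel satisfies $\Phi\preceq r\mathcal S_\sigma$ for some state $\sigma$, so its Choi matrix has a density $0\le a\le r$ with respect to $\mathbb 1\otimes\sigma$. Since $a^2/r\le a$, the density $a^2/r$ defines a CP branch of $\Phi$. This branch factors through an $r$-level system, and it occurs with probability at least $1/r$ on every input. After $r\ln(1/\eta)$ steps, the evolution has therefore passed through a small quantum system, except with probability $\eta$.

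To obtain continuous-time dynamics, we apply this argument to steps of random duration, recorded on a circle. Translations of the circle then act on the small system through a Hamiltonian.

**Proposition 2 (Finite windows).** *Let $\mathcal L$ be $(r,\tau)$-reducible, $0<\eta\le1/2$ and $\ell_\eta=\ln(2r/\eta)$. There are times $\tau\le T_-\le T_+$, with $T_-=O(\ell_\eta^2\tau)$ and $T_+=O(r\ell_\eta^5\tau)$, such that:*

*(a) for every $T\ge T_+$, there is a unitary model of dimension $O(r^5\ell_\eta^{14})$ with error $\eta$ on $[T,16T]$;*

*(b) for every $\xi\in[\eta,1/2]$, there is a unitary model of dimension $\exp O(\ell_\eta^2/\sqrt\xi)$ with error $\xi$ on $[T_-,16T_+]$.*

### 4.2 From finite windows to all times

Only $O(r)$ decay rates matter. Away from the corresponding time scales the dynamics nearly recurs, so one unitary model can cover an arbitrarily long interval.

**Proposition 3 (Few windows suffice).** *Let $\mathcal L$ be $(r,\tau)$-reducible, $0<\eta\le1/2$ and $T_0\ge\tau$. Suppose that every $[T,16T]$ with $T\ge T_0$ has a unitary model with error $\eta$ and dimension at most $m_0$. Then there are times $T_0<T_1<\dots<T_k$, with*
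$$k=O\big(r^2(r+\ln(1/\eta))\big),$$
*such that the intervals*
$$
I_i=[T_i,8T_{i+1}]\quad(i<k),\qquad I_k=[T_k,\infty) \tag{3}
$$
*have unitary models with error $2\eta$ and dimension at most $\max(m_0,r)$.*

A classical clock joins these models into one time-independent generator. The clock only selects which model is running, so its fluctuations cause no timing error.

**Proposition 4 (Concatenation).** *Let $0<T_0\le\dots\le T_k$, and suppose that each interval $I_i$ in (3) has a unitary model with dimension $m_i$ and error $\eta_i$. For every integer $h\ge1$, there is a Lindblad model of dimension at most $h\sum_im_i$ with error $\sum_i\eta_i+4ke^{-h/11}$ on $[T_0,\infty)$.*

Propositions 2–4 are proved in Appendix B.

**Proof of Theorem 1.** Put $\eta=(\delta/2r)^c$, and apply Propositions 2(a) and 3 with $T_0=T_+$. For a large enough absolute constant $c$, we have $2(k+1)\eta\le\delta/4$ and $\ell_\eta=O(\ell)$. Choose $h=O(\ell)$ with $4(k+1)e^{-h/11}\le\delta/4$. Proposition 4 gives error $\delta/2$ on $[T_+,\infty)$, in dimension
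$$
O\big(\ell\cdot r^2(r+\ell)\cdot r^5\ell^{14}\big)=O(r^8\ell^{16}).
$$
This proves (a). For (b), put $T_-$ in front of the sequence of times, and use Proposition 2(b) with $\xi=\delta/2$ on the new interval $[T_-,8T_+]$. ∎

## 5 Conclusions and outlook

For the long-time dynamics of a finite-dimensional Lindblad equation, complete positivity does not limit the accuracy of model reduction. Once the evolution at one time is within $1/2$ of a map of rank $r$, any accuracy $\delta$ can be reached with a dimension and a waiting time (in units of $\tau$) polynomial in $r$ and $\log(1/\delta)$. This answers the higher-order question of [1] when the reduced system may be larger than the unperturbed center manifold.

We do not know whether polynomial dimension and polylogarithmic waiting time can be achieved together, or whether the dimension has to grow as $\delta\to0$. Efficient constructions, unbounded generators and controlled dynamics are not treated here.

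## Appendix A. Mathematical complements

### A.1 Powers, normalization and domination

In any associative algebra,
$$
X^j-(X-A)^j=\sum_{i=0}^{j-1}X^iA\,(X-A)^{j-1-i}. \tag{4}
$$
Hence, if a superoperator is within $1/2$ of a map of rank $r$, its $j$-th power is within $2^{-j}$ of a map of rank at most $jr$.

If $\Psi$ is CP, $\|\Psi^\dagger(\mathbb 1)-\mathbb 1\|_\infty\le\alpha$ and $\sigma$ is a state, then
$$
\Psi'(X)=\frac{\Psi(X)}{1+\alpha}+\sigma\operatorname{tr}\Big[\Big(\mathbb 1-\frac{\Psi^\dagger(\mathbb 1)}{1+\alpha}\Big)X\Big] \tag{5}
$$
is a channel with $\|\Psi'-\Psi\|\le3\alpha$ and $\Psi'\preceq\Psi+\mathcal S_\sigma$.

Call $Q$ a *tester* if $0\le Q\le\rho\otimes\mathbb 1$ for some state $\rho$. Equivalently, $Q=(\rho^{1/2}\otimes\mathbb 1)M(\rho^{1/2}\otimes\mathbb 1)$ with $0\le M\le\mathbb 1$. For Hermitian $X$, semidefinite duality [15] gives
$$
\max_{Q\text{ tester}}\operatorname{tr}QX=\min\{\|\operatorname{tr}_2Z\|_\infty:\ Z\ge0,\ Z\ge X\}. \tag{6}
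$$
The next lemma is a channel version of a smoothing argument of Datta and Renner [18].

**Lemma 1 (Domination).** *Let $\Phi$ be a channel, $K_0\ge1$ and $0<\theta\le1$. Suppose that for every tester $Q$ there is a state $\sigma$ with*
$$
\operatorname{tr}Q\big(C[\Phi]-K_0\,\mathbb 1\otimes\sigma\big)\le\theta^2. \tag{7}
$$
*Then there are a channel $\Lambda$ and a faithful state $\sigma$ with $\|\Lambda-\Phi\|\le12\theta$ and $\Lambda\preceq(K_0+2)\mathcal S_\sigma$. The hypothesis holds with $K_0=2r$ if $\|\Phi-\mathcal A\|\le\theta^2$ for an HP map $\mathcal A$ of rank at most $r$.*

*Proof.* By the minimax theorem, one $\sigma$ satisfies (7) for all testers. By (6), there is $Z_2\ge0$ with $\|\operatorname{tr}_2Z_2\|_\infty\le\theta^2$ and $C[\Phi]\le Z_1+Z_2$, where $Z_1=K_0\mathbb 1\otimes\sigma$. Taking the inverse on the support, put
$$
B_i=Z_i(Z_1+Z_2)^{-1}C[\Phi]^{1/2}.
$$
Then $B_1+B_2=C[\Phi]^{1/2}$ and $B_iB_i^\dagger\le Z_i(Z_1+Z_2)^{-1}Z_i\le Z_i$.

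Read the columns of $B_i$ as Kraus operators, and stack them into a Stinespring operator $V_i$. Then $V_1+V_2$ is a Stinespring isometry of $\Phi$, and $\|V_2\|_\infty\le\theta$. The CP map $\Psi$ defined by $V_1$ therefore satisfies $\|\Psi-\Phi\|\le\theta(2+\theta)\le3\theta$ and $\Psi\preceq K_0\mathcal S_\sigma$. Apply (5) with $\alpha=3\theta$ to get $\Lambda$. Finally, replace $\sigma$ by the faithful state $((K_0+1)\sigma+\mathbb 1/n)/(K_0+2)$.

For the last assertion, write a tester as $Q=\sum_{i,j}|i\rangle\langle j|\otimes Q_{ij}$. The map $\mathcal Q(Y)=\sum_{i,j}\operatorname{tr}(Q_{ji}Y)|i\rangle\langle j|$ is CP, with
$$
\|\mathcal Q\|=\|\operatorname{tr}_1Q\|_\infty=\max_\sigma\operatorname{tr}Q(\mathbb 1\otimes\sigma).
$$
The number $\operatorname{tr}QC[\mathcal A]$ is the trace of the superoperator $\mathcal Q\mathcal A$. This has at most $r$ nonzero eigenvalues, each of modulus at most $\|\mathcal Q\|\|\mathcal A\|\le2\|\mathcal Q\|$. Since $\operatorname{tr}QC[\Phi-\mathcal A]\le\theta^2$, (7) follows. ∎

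### A.2 Periodic kernels

Fix $W>0$, and let $\langle\cdot\rangle$ be the normalized average over $v\in\mathbb R/W\mathbb Z$. A *kernel* is a bounded measurable function $F$ from this circle to the HP superoperators on $\mathfrak B(\mathcal H)$. Define
$$
(F*G)(t)=\langle F(t-v)G(v)\rangle,\qquad \|F\|_*=\max_\rho\big\langle\|C_\rho[F(v)]\|_1\big\rangle.
$$
By convexity, $\|F\|_*$ is also the maximum of $\langle\|(\mathcal I\otimes F(v))X\|_1\rangle$ over Hermitian $X$ with $\|X\|_1\le1$. Consequently
$$
\|F*G\|_*\le\|F\|_*\|G\|_*,\qquad \|(D*F)(t)\|\le\|F\|_*\quad\text{if every }D(v)\text{ is a channel}. \tag{8}
$$
For a CP kernel, $\|F\|_*=\|\langle F(v)^\dagger(\mathbb 1)\rangle\|_\infty$. An *instrument* is a CP kernel with $\langle F(v)^\dagger(\mathbb 1)\rangle=\mathbb 1$.

A function $B$ with values in $\mathfrak B(\mathcal H\otimes\mathcal H)$ has *order at most $d$* if
$$
B(v)=\sum_{a=1}^de^{-i\omega_av}X_a\otimes Y_a,\qquad\omega_a\in\tfrac{2\pi}{W}\mathbb Z. \tag{9}
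$$
Order is subadditive under sums and submultiplicative under pointwise products. The order of a kernel is that of its Choi matrix. It equals the sum of the ranks of the Fourier coefficients of the kernel, so convolution on either side cannot increase it.

A kernel is *realizable in dimension $m$* if $F(v)=\mathcal J\mathcal U_v\mathcal R$, where $\mathcal J$ and $\mathcal R$ are CP, and $\mathcal U_v$ is generated by a Hamiltonian on $\mathbb C^m$ with spectrum in $\frac{2\pi}W\mathbb Z$.

**Lemma 2 (Realizable kernels).**

*(a) If $C[F(v)]=B(v)B(v)^\dagger$ with $B$ of order at most $d$, then $F$ is realizable in dimension $d$.*

*(b) Dimensions add under sums of realizable kernels. They are preserved by convolution, on either side, with a CP kernel.*

*(c) Let $F$ be realizable in dimension $m$, and let every $D(v)$ be a channel. If $\|(D*F)(t)-\Phi_t\|\le\alpha<1$ on a nonempty interval $I$, then $I$ has a unitary model with error $4\alpha$ and dimension at most $m$.*

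*Proof.* (a) With $B$ as in (9), take $\check H=\operatorname{diag}(\omega_a)$ and
$$
\mathcal R(X)=\sum_{a,b}\operatorname{tr}\big[X_a^TX(X_b^T)^\dagger\big]\,|a\rangle\langle b|,\qquad\mathcal J(|a\rangle\langle b|)=Y_aY_b^\dagger.
$$
Both maps are CP, and $C[\mathcal J\mathcal U_v\mathcal R]=B(v)B(v)^\dagger$.

(b) For sums, take direct sums of the realizations. For convolutions,
$$
(G*F)(t)=\langle G(v)\mathcal J\mathcal U_{-v}\rangle\,\mathcal U_t\mathcal R,\qquad(F*G)(t)=\mathcal J\mathcal U_t\,\langle\mathcal U_{-v}\mathcal RG(v)\rangle.
$$

(c) We have $(D*F)(t)=\mathcal J'\mathcal U_t\mathcal R$ with $\mathcal J'=\langle D(v)\mathcal J\mathcal U_{-v}\rangle$. The operator
$$Z=\mathcal J'^\dagger(\mathbb 1)=\langle\mathcal U_{-v}^\dagger\mathcal J^\dagger(\mathbb 1)\rangle$$
is an average over a full period, so it commutes with $\check H$. Restrict to the support of $Z$, and put $\mathcal J''=\mathcal J'(Z^{-1/2}\cdot Z^{-1/2})$ and $\mathcal R''=Z^{1/2}\mathcal R(\cdot)Z^{1/2}$. Then $\mathcal J''$ is a channel. The Kraus operators of $\mathcal J'$ vanish on $\ker Z$, so $\mathcal J''\mathcal U_t\mathcal R''=(D*F)(t)$. Taking any $t\in I$ shows that $\|\mathcal R''^\dagger(\mathbb 1)-\mathbb 1\|_\infty\le\alpha$. Now apply (5) to $\mathcal R''$. ∎

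**Lemma 3 (Approximation by finite order).** *Let $F$ be an instrument with $F(v)\preceq K\mathcal S_\sigma$ for all $v$, where $\sigma$ is faithful.*

*(a) There is a kernel $A$ of order at most $4K^2$ with $\|F^{*2}-A\|_*\le1/2$. It is constant if $F$ is constant.*

*(b) Let $j\ge1$ be an integer, $u=2j+1$ and $\beta=K2^{-j}$. There is a kernel $P$ of order at most $4jK^2+1$ with*
$$F^{*u}(v)\preceq P(v)\preceq F^{*u}(v)+2\beta\mathcal S_\sigma\qquad\text{for all }v.$$

*Proof.* (a) For a faithful state $\nu$, define the Hilbert norm $\|X\|_\nu=\|\nu^{-1/4}X\nu^{-1/4}\|_2$. Hölder's inequality gives $\|X\|_1\le\|X\|_\nu$, as in [19]. Let $\rho$ be faithful and $\nu=\rho\otimes\sigma$. The operator $X(v)=C_\rho[F(v)]$ satisfies $0\le X(v)\le K\nu$, so
$$
\big\langle\|X\|_\nu^2\big\rangle=\big\langle\operatorname{tr}X\nu^{-1/2}X\nu^{-1/2}\big\rangle\le K\langle\operatorname{tr}X\rangle=K. \tag{10}
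$$

For $\rho=\sigma^T$, the number $\|X(v)\|_\nu$ is the Hilbert–Schmidt norm of $F(v)$ as an operator on $(\mathfrak B(\mathcal H),\|\cdot\|_\sigma)$. By Parseval's identity, the squared singular values of all the Fourier coefficients of $F$ on this space sum to at most $K$. Keep only the singular values above $1/(2\sqrt K)$. This gives a function $F_0$ of order at most $4K^2$. It is HP, because the antiunitary map $Y\mapsto Y^\dagger$ exchanges the coefficients at opposite frequencies and commutes with the truncation.

Convolution with $\mathcal I\otimes(F-F_0)$ has norm at most $1/(2\sqrt K)$ for the Hilbert norm $\langle\|\cdot\|_\nu^2\rangle^{1/2}$. By (10), for every faithful $\rho$,
$$
\big\langle\|C_\rho[(F-F_0)*F]\|_1\big\rangle\le\big\langle\|C_\rho[(F-F_0)*F]\|_\nu^2\big\rangle^{1/2}\le\tfrac12.
$$
Faithful states are dense, so $A=F_0*F$ has the required properties.

(b) We first show that every kernel $E$ satisfies
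$$
\pm(F*E)(t)\preceq K\|E\|_*\,\mathcal S_\sigma. \tag{11}
$$
Take a vector $y$ with $\langle y|\mathbb 1\otimes\sigma|y\rangle=1$. By density we may assume that the state $\rho=\operatorname{tr}_2[(\mathbb 1\otimes\sigma)|y\rangle\langle y|]$ is faithful. Put $Y=(\rho^{-1/2}\otimes\mathbb 1)|y\rangle\langle y|(\rho^{-1/2}\otimes\mathbb 1)$. Then
$$0\le(\mathcal I\otimes F(v)^\dagger)Y\le K(\mathcal I\otimes\mathcal S_\sigma^\dagger)Y=K\mathbb 1.$$
It follows that
$$
\big|\langle y|C[(F*E)(t)]|y\rangle\big|=\Big|\Big\langle\operatorname{tr}\big[(\mathcal I\otimes F(t-v)^\dagger)(Y)\,C_\rho[E(v)]\big]\Big\rangle\Big|\le K\|E\|_*,
$$
which is (11).

Now take $E=(F^{*2}-A)^{*j}$, so that $\|E\|_*\le2^{-j}$. By (4), the kernel $F^{*2j}-E$ has order at most $4jK^2$. By (11), $P=F*(F^{*2j}-E)+\beta\mathcal S_\sigma$ satisfies the claim. ∎

**Lemma 4 (Polynomial filter).** *Let $F$ be as in Lemma 3, and let $P$ be a CP kernel of order at most $d$ with $\|P\|_*\le2$. For $0<\xi\le1/2$, the kernel $P*F*P$ is within $\xi$, in the norm $\|\cdot\|_*$, of a kernel realizable in dimension at most $(3d^2)^{s+1}$, where $s=O(\xi^{-1/2}\ln(2K/\xi))$.*

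*Proof.* Write $\mathcal T(Y)=P*Y*P$, and expand $P$ into $d$ rank-one Fourier terms. This shows that $\mathcal T(Y)$ depends on the kernel $Y$ only through at most $d^2$ complex numbers $\langle\operatorname{tr}Q_{ab}(v)C[Y(v)]\rangle$, with each $Q_{ab}$ of order one. The range of $\mathcal T$ thus has real dimension at most $2d^2$.

Let $\mathscr K$ be the convex cone generated by those $\mathcal T(Y)$ for which $C[Y]=BB^\dagger$ with $B$ of order at most $(2d^2+1)^s$. By Carathéodory's theorem and Lemma 2, every element of $\mathscr K$ is realizable in dimension $2d^2(2d^2+1)^s$. It suffices to show that $\mathcal T(F)$ is at distance less than $\xi$ from $\mathscr K$.

Suppose not. Then there is a real linear functional $f$ on the range of $\mathcal T$, of dual norm one, with $f\ge0$ on $\mathscr K$ and $f(\mathcal T(F))\le-\xi$. We can write
$$f(\mathcal T(Y))=\langle\operatorname{tr}Q(v)C[Y(v)]\rangle,$$
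with $Q$ Hermitian and of order at most $2d^2$.

*A bound on $Q$.* The dual unit ball is the closed convex hull of the functionals $X\mapsto\langle\operatorname{tr}M(v)C_{\rho'}[X(v)]\rangle$, where $\rho'$ is a state and the $M(v)$ are Hermitian contractions. For CP $Y$, the value of such a functional at $\mathcal T(Y)$ has modulus at most
$$
\operatorname{tr}\big[\langle P\rangle\langle Y\rangle\langle P\rangle(\rho'^T)\big]\le4\big\langle\operatorname{tr}(\rho\otimes\mathbb 1)C[Y(v)]\big\rangle.
$$
Here $\rho$ is a state with $\langle P\rangle(\rho'^T)\le2\rho^T$, and it does not depend on $Y$. A bound of this form persists under convex combinations and limits, so it holds for $f$. Replacing $\rho$ by $(\rho+\mathbb 1/n)/2$ makes $\rho$ faithful and changes $4$ to $8$. Since $Y$ is an arbitrary CP kernel and $Q$ is continuous, $\pm Q(v)\le8\rho\otimes\mathbb 1$. Therefore
$$
x(v)=\tfrac18(\rho^{-1/2}\otimes\mathbb 1)\,Q(v)\,(\rho^{-1/2}\otimes\mathbb 1)
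$$
is a Hermitian contraction with $\langle\operatorname{tr}x\,C_\rho[F]\rangle\le-\xi/8$.

*The filter.* Let $\Pi(v)$ be the spectral projector of $x(v)$ for $[-1,-\xi/16]$. Since $\langle\operatorname{tr}C_\rho[F]\rangle=1$, we get $\langle\operatorname{tr}\Pi C_\rho[F]\rangle\ge\xi/16$. With $\nu=\rho\otimes\sigma$, domination then gives $\langle\operatorname{tr}\Pi\nu\rangle\ge\xi/(16K)$.

Let $\chi(y)$ be the Chebyshev polynomial of degree $s$ evaluated at $1-2y$. Then $|\chi|\le1$ on $[0,1]$, and $\chi(y)\ge\frac12(1+\sqrt\xi/2)^s$ for $y\le-\xi/16$. The function $B=(\rho^{-1/2}\otimes\mathbb 1)\chi(x)\nu^{1/2}$ has order at most $(2d^2+1)^s$. For the kernel $Y$ with $C[Y]=BB^\dagger$,
$$
\tfrac18f(\mathcal T(Y))=\big\langle\operatorname{tr}x\chi(x)^2\nu\big\rangle\le1-\frac{\xi^2}{1024K}\Big(1+\frac{\sqrt\xi}2\Big)^{2s}.
$$
This is negative for a suitable $s=O(\xi^{-1/2}\ln(2K/\xi))$, which contradicts $f\ge0$ on $\mathscr K$. ∎

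## Appendix B. Proofs and technical results

### Proof of Proposition 1

(1) Duhamel's formula gives $\|\Phi_\tau-e^{\tau\mathcal L_0}\|\le\tau\|\mathcal L-\mathcal L_0\|$. Take $\mathcal A=e^{\tau\mathcal L_0}\mathcal P_{\mathscr C_0}$.

(2) We argue as for the substate theorem [20]. Given a tester $Q\le\rho\otimes\mathbb 1$, let $\sigma$ be the second marginal of $X=C_\rho[\Phi_\tau]$; the first marginal is $\rho$. Let $\Pi$ project onto the positive part of $X-K_0\rho\otimes\sigma$, and put $\alpha=\operatorname{tr}\Pi X$. The left side of (7) is at most $\alpha$, and $\operatorname{tr}\Pi(\rho\otimes\sigma)\le\alpha/K_0$. Data processing for the relative entropy gives
$$
C_E\ge\alpha\log_2K_0+(1-\alpha)\log_2(1-\alpha)\ge\alpha\log_2K_0-1.
$$
Thus (7) holds with $\theta=1/192$ and $\log_2K_0=(C_E+1)/\theta^2$. The channel $\Lambda$ of Lemma 1 satisfies $\|\Lambda^4-\Phi_{4\tau}\|\le48\theta=1/4$. Apply Lemma 3(a) to the constant kernel $\Lambda$, and then (4) with $j=2$. This puts $\Lambda^4$ within $1/4$ of a map of rank at most $8(K_0+2)^2$.

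(3) We may assume $2r_0<n^2$. Unital channels are Hilbert–Schmidt contractions, so $\mathcal L+\mathcal L^\dagger\le0$. The $2r_0$-th exterior power of $\Phi_t$ is a semigroup whose generator has Hermitian part at most $-r_0\Delta$. The product of the $2r_0$ largest singular values of $\Phi_t$ is therefore at most $e^{-tr_0\Delta}$, and the smallest of them is at most $e^{-t\Delta/2}$.

Truncating the singular value decomposition gives a map of rank at most $2r_0$, with error at most $e^{-t\Delta/2}$ in the norm induced by $\|\cdot\|_2$. The diamond norm is at most $n$ times this norm. Take $t=2\Delta^{-1}\ln2n$. ∎

### Proof of Proposition 2

**Parameters.** For an integer $j\ge1$, set
$$
K=10jr,\qquad u=2j+1,\qquad p=\frac1{2Ku},\qquad k=\frac{2j}p,\qquad w=64ku,
$$
$$
K'=Kw,\qquad\beta=K'2^{-j},\qquad d=4jK'^2+1.
$$
Then $k$ is an integer, $k=O(j^3r)$, $K'=O(j^5r^2)$ and $d=O(j^{11}r^4)$. We can therefore choose $j=O(\ell_\eta)$ such that
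$$
e^{-j}+4k\beta+12ku\,2^{-j}\le\eta/8. \tag{12}
$$
In particular, $2k\beta\le1$ and $4\beta\le p$. Put $T_+=4jku\tau$ and $T_-=12ju\tau$. These times have the stated sizes.

**A dominated instrument.** Average the map $\mathcal A$ of Definition 1 with $X\mapsto\mathcal A(X^\dagger)^\dagger$. The result is HP, has rank at most $2r$, and is still within $1/2$ of $\Phi_\tau$. By (4), $\Phi_{2j\tau}$ is within $4^{-j}$ of an HP map of rank at most $4jr$. Lemma 1 yields a channel $\Lambda$ and a faithful state $\sigma$ with
$$
\Lambda\preceq K\mathcal S_\sigma,\qquad\|\Lambda-\Phi_{2j\tau}\|\le12\cdot2^{-j}.
$$

Fix $T\ge T_+$. Take the period $W=32T$, and put $b=W/w=T/(2ku)\ge2j\tau$. For $0\le v<W$, let $g(v)=w$ on $[b,2b]$ and $g(v)=0$ elsewhere, so that $\langle g\rangle=1$. Define
$$
G(v)=g(v)\Phi_v,\qquad F(v)=g(v)\Lambda\Phi_{v-2j\tau},\qquad D(v)=\Phi_v.
$$
Both $F$ and $G$ are instruments, $\|F-G\|_*\le12\cdot2^{-j}$, and $F(v)\preceq K'\mathcal S_\sigma$. The last bound passes to every convolution power of $F$.

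If $2ib<W$, then $G^{*i}(v)=g^{*i}(v)\Phi_v$, with support in $[ib,2ib]$. Hence
$$
(D*G^{*i})(t)=\Phi_t\qquad\text{for }2ib\le t<W. \tag{13}
$$

Let $P$ be the kernel of Lemma 3(b), applied with the constant $K'$. It is CP, has order at most $d$, and satisfies $\|P-F^{*u}\|_*\le2\beta$. By telescoping,
$$
\|P^{*k}-G^{*ku}\|_*\le(1+2\beta)^k-1+12ku\,2^{-j}\le4k\beta+12ku\,2^{-j}. \tag{14}
$$

**Part (a).** The density
$$
a(v)=(\mathbb 1\otimes\sigma^{-1/2})\,C[P(v)]\,(\mathbb 1\otimes\sigma^{-1/2})
$$
has order at most $d$ and satisfies $0\le a(v)\le2K'$. Define a kernel $\Psi$ by
$$
C[\Psi(v)]=\frac1{2K'}(\mathbb 1\otimes\sigma^{1/2})\,a(v)^2\,(\mathbb 1\otimes\sigma^{1/2}).
$$
By Lemma 2(a), $\Psi$ is realizable in dimension $d$. Since $a^2\le2K'a$, the kernel $\Theta=P-\Psi$ is CP.

The map $\mathbb E(X)=\operatorname{tr}_2[(\mathbb 1\otimes\sigma)X]$ is unital and CP. Since $P\succeq F^{*u}$, we have
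$$\mathbb E(a(v))=\big(P(v)^\dagger(\mathbb 1)\big)^T\ge g^{*u}(v)\mathbb 1.$$
The Kadison–Schwarz inequality now gives
$$
\big(\Psi(v)^\dagger(\mathbb 1)\big)^T=\frac{\mathbb E(a(v)^2)}{2K'}\ge\frac{\mathbb E(a(v))^2}{2K'}\ge\frac{g^{*u}(v)^2}{2K'}\,\mathbb 1.
$$
The function $g^{*u}$ has mean one and is supported on a fraction $u/w$ of the circle, so $\langle(g^{*u})^2\rangle\ge w/u$. Consequently
$$
\langle\Psi(v)^\dagger(\mathbb 1)\rangle\ge\frac w{2K'u}\,\mathbb 1=p\,\mathbb 1.
$$
The factor $w$ cancels here, which is what lets all $ku$ steps fit into one period.

It follows that $\|\Theta\|_*\le1+2\beta-p\le1-p/2$, and so $\|\Theta^{*k}\|_*\le e^{-j}$. By (4),
$$
P^{*k}-\Theta^{*k}=\sum_{i=0}^{k-1}P^{*i}*\Psi*\Theta^{*(k-1-i)},
$$
where zeroth powers are omitted. By Lemma 2(b), this kernel is realizable in dimension $kd=O(j^{14}r^5)$. By (12) and (14), it is within $\eta/8$ of $G^{*ku}$. Since $2kub=T$, equations (8) and (13) and Lemma 2(c) give the required model on $[T,16T]$.

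**Part (b).** Take $T=T_+$, so that $b=2j\tau$ and $6ub=T_-$. Since $k\ge3$, the telescoping used for (14) puts $P*F^{*u}*P$ within $\eta/8$ of $G^{*3u}$.

Apply Lemma 4 to the instrument $F^{*u}$, with accuracy $\xi/8$. This gives a realizable kernel within $\xi/4$ of $G^{*3u}$. Both $\ln d$ and $\ln(K'/\xi)$ are $O(\ell_\eta)$, so its dimension is $\exp O(\ell_\eta^2/\sqrt\xi)$. Equations (8) and (13) and Lemma 2(c) give a unitary model with error $\xi$ on $[T_-,16T_+]$. ∎

### Proof of Proposition 3

We use Cartan's minimum-modulus estimate [21, Chapter I, Theorem 11]. Let $f$ be holomorphic on $|z|\le2eR$ with $f(0)=1$, and let $0<\alpha\le3e/2$. Then
$$
\ln|f(z)|\ge-\Big(2+\ln\frac{3e}{2\alpha}\Big)\ln\max_{|z'|=2eR}|f(z')|
$$
for $|z|\le R$, outside a family of discs whose radii sum to at most $4\alpha R$.

**Step 1: a slow spectral subspace.** We count eigenvalues with a perturbation determinant, as in [22]. By (4), $\mathcal X=\Phi_{6\tau}=\mathcal A+\mathcal E$, with $\operatorname{rank}\mathcal A\le6r$ and $\|\mathcal E\|\le1/64$. For $|z|\le32$,
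$$
\mathcal I-z\mathcal X=(\mathcal I-z\mathcal E)(\mathcal I-\mathcal Y(z)),\qquad\mathcal Y(z)=z(\mathcal I-z\mathcal E)^{-1}\mathcal A.
$$
Here $\|\mathcal Y(z)\|\le128$ and $\operatorname{rank}\mathcal Y(z)\le6r$. The holomorphic function $f(z)=\det(\mathcal I-\mathcal Y(z))$ thus satisfies $f(0)=1$ and $|f|\le129^{6r}$. Its zeros in this disc are the reciprocals of eigenvalues of $\mathcal X$, with multiplicity. By Jensen's formula, $O(r)$ of them lie in $|z|\le4$. Cartan's estimate, with $R=4$ and $\alpha=1/20$, gives a radius $s\in[2,4]$ such that $|f|\ge e^{-O(r)}$ on $|z|=s$.

Fix $z$ on this circle, and let $\mu_a$ be the at most $6r$ eigenvalues of $\mathcal Y(z)$ restricted to its range. The polynomial $\chi(y)=y\prod_a(y-\mu_a)$ annihilates $\mathcal Y(z)$, has coefficients of size $e^{O(r)}$, and satisfies $\chi(1)=f(z)$. Evaluating the polynomial $(\chi(1)-\chi(y))/(1-y)$ at $\mathcal Y(z)$ gives $f(z)(\mathcal I-\mathcal Y(z))^{-1}$. Hence $\|(\mathcal I-z\mathcal X)^{-1}\|\le e^{O(r)}$ on $|z|=s$.

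Let $\mathcal P$ be the spectral projector of $\mathcal X$ for the eigenvalues of modulus above $1/s$. It commutes with $\mathcal L$, and its rank $q$ satisfies $1\le q=O(r)$. For integers $j\ge0$,
$$
\mathcal X^j(\mathcal I-\mathcal P)=\frac1{2\pi i}\oint_{|z|=s}(\mathcal I-z\mathcal X)^{-1}z^{-j-1}\,dz.
$$
Therefore
$$
\|\mathcal P\|\le e^{O(r)},\qquad\|\Phi_t(\mathcal I-\mathcal P)\|\le e^{O(r)}2^{-t/(6\tau)}. \tag{15}
$$
Let $\lambda_a=-\gamma_a+i\omega_a$, for $a=1,\dots,q$, be the eigenvalues of $\mathcal L$ on the range of $\mathcal P$, with multiplicity.

**Step 2: recurrence.** Let $n_0=\lceil e^{cr}/\eta\rceil$ for a large absolute constant $c$, and put $\kappa=4\pi/n_0\le1$ and $M=n_0^{q+1}$. Suppose that $M\tau\le T\le T'$, and that no $1/\gamma_a$ lies in $[T/M,MT']$. We claim that
$$
\|\Phi_{T+S}-\Phi_T\|\le\eta\qquad\text{for some }S\ge T'. \tag{16}
$$

Call $a$ *fast* if $\gamma_a>M/T$. Otherwise $\gamma_a<1/(MT')$, and we call $a$ *slow*. For fast $a$, the number $x_a=e^{T\lambda_a/q}$ satisfies $|x_a|\le e^{-M/q}\le\kappa$.

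By Dirichlet's approximation theorem, there is a multiple $S$ of $T'$, with $T'\le S\le n_0^qT'$, such that $|e^{iS\omega_a}-1|\le2\pi/n_0$ for all $a$. For slow $a$ we also have $\gamma_aS\le1/n_0$. Thus $y_a=e^{S\lambda_a}$ satisfies $|y_a-1|\le\kappa$.

Let $\mathcal Z=((1+\kappa)\mathcal I-\Phi_S)^{-1}$, so that $\|\mathcal Z\|\le1/\kappa$. For slow $a$, put
$$
\mathcal B_a=(y_a\mathcal I-\Phi_S)\mathcal Z=\mathcal I-(1+\kappa-y_a)\mathcal Z,\qquad\mathcal B=\prod_{a\text{ slow}}\mathcal B_a.
$$
Then $\|\mathcal B_a\|\le3$. Moreover $(\mathcal I-\Phi_S)(\mathcal I-\mathcal B_a)=(1+\kappa-y_a)(\mathcal I-\kappa\mathcal Z)$ has norm at most $4\kappa$. Telescoping gives
$$
\|(\mathcal I-\Phi_S)(\mathcal I-\mathcal B)\|\le2\cdot3^q\kappa. \tag{17}
$$

Each of $\mathcal B_a$ and $\Phi_{T/q}-x_a\mathcal I$ is the product of $\mathcal L-\lambda_a\mathcal I$ and a function of $\mathcal L$. By the Cayley–Hamilton theorem,
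$$\mathcal B\prod_{a\text{ fast}}(\Phi_{T/q}-x_a\mathcal I)\,\mathcal P=0.$$
Replacing the $x_a$ by zero changes the product over fast indices by at most $2^q\kappa$. Multiplying by the remaining factors $\Phi_{T/q}$, we get $\|\mathcal B\Phi_T\mathcal P\|\le6^q\kappa\|\mathcal P\|$. Together with (15) and $2^{-M/6}\le\kappa$, this gives $\|\mathcal B\Phi_T\|\le e^{O(r)}\kappa$. By (17),
$$
\|(\mathcal I-\Phi_S)\Phi_T\|\le2\cdot3^q\kappa+2\|\mathcal B\Phi_T\|\le e^{O(r)}\kappa.
$$
This proves (16) when $c$ is large enough.

**Step 3: choice of the windows.** Call a point $T=2^iT_0$, with $i\ge0$, *critical* if $T<M\tau$ or if some $1/\gamma_a$ lies in $[T/M,MT]$. The number of critical points is at most
$$(q+1)(2\log_2M+1)=O\big(r^2(r+\ln(1/\eta))\big).$$
The other points form maximal runs of consecutive points, and the last run is infinite. Keep the critical points, the endpoints of each finite run, and the first point of the infinite run. These are $T_0<\dots<T_k$, and $k$ has the stated size.

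If $T_{i+1}=2T_i$, the hypothesis provides a model on $I_i$. Otherwise $T_i$ and $T_{i+1}$ are the endpoints of a run, and (16) applies with $T=T_i$ and $T'=T_{i+1}$. It gives $\|\Phi_{t+S}-\Phi_t\|\le\eta$ for all $t\ge T_i$. Take the model on $[T_i+S,16(T_i+S)]$ and replace $\mathcal R$ by $\mathcal U_S\mathcal R$. The result has error $2\eta$ on $[T_i,16T_i+15S]$, which contains $I_i$.

For $T=T_k$, (16) holds with arbitrarily large $S$. Multiply by $\mathcal I-\mathcal P_{\mathscr C}$ and let $S\to\infty$ to get $\|\Phi_{T_k}(\mathcal I-\mathcal P_{\mathscr C})\|\le2\eta$. The model (1) therefore has error $2\eta$ on $I_k$.

It remains to bound the dimension of this last model. Orbits in $\mathscr C$ are almost periodic, so the contraction $\Phi_\tau$ preserves the trace norm on $\mathscr C$. The map of Definition 1 is then injective on $\mathscr C$, and $\dim\mathscr C\le r$. ∎

### Proof of Proposition 4

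Let $(\mathcal R_i,\mathcal U^i_t,\mathcal J_i)$ be the given models. The reduced Hilbert space is the direct sum of $h$ copies of $\mathbb C^{m_i}$ for each $i<k$, and one copy of $\mathbb C^{m_k}$. On the copies with index $i$, the Hamiltonian is that of $\mathcal U^i$.

For $i<k$, each copy is left at rate $h/(4T_{i+1})$. A jump from any copy but the last moves the state unchanged to the next copy. A jump from the last copy applies the channel
$$
\mathcal U^{i+1}_{T_{i+1}}\,\mathcal R_{i+1}\,\mathcal J_i\,\mathcal U^i_{-T_{i+1}}
$$
and places the result in the first copy with index $i+1$. Taking the Kraus operators of these channels, multiplied by the square roots of the rates, as jump operators defines a Lindblad generator. The reduction map is $\mathcal R_0$, into the first copy. The injection map reads the block label and applies the corresponding $\mathcal J_i$.

The jump rates do not depend on the quantum state. The time $\vartheta_i$ spent at index $i<k$ is thus a sum of $h$ independent, identically distributed exponential variables, with total mean $4T_{i+1}$. Chernoff's bound for a deviation by a factor $x$ is $e^{-h(x-1-\ln x)}$. Using $x=1/2$ and $x=3/2$, we find that
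$$
2T_{i+1}\le\vartheta_i\le6T_{i+1}\qquad\text{for all }i<k, \tag{18}
$$
except with probability $2ke^{-h/11}$.

Fix $t\ge T_0$ and condition on the $\vartheta_i$. If the index at time $t$ is $i$, the reconstructed evolution is
$$
(\mathcal J_i\mathcal U^i_{s_i}\mathcal R_i)\cdots(\mathcal J_0\mathcal U^0_{s_0}\mathcal R_0).
$$
With $b_0=0$ and $b_a=T_a$ for $a\ge1$, the times are
$$
s_a=b_a+\vartheta_a-T_{a+1}\quad(a<i),\qquad s_i=b_i+t-\sum_{a<i}\vartheta_a.
$$
They sum to exactly $t$. On the event (18), every $s_a$ lies in $I_a$. The product is then within $\sum_a\eta_a$ of $\Phi_{s_i}\cdots\Phi_{s_0}=\Phi_t$. On the complement, the distance is at most $2$. Averaging over the $\vartheta_i$ proves the claim. ∎

## Appendix C. Estimates for the dissipative spin chain

**Proof of Corollary 2.** On a ring, every bit string contains the patterns $10$ and $01$ equally often. Hence $\sum_jL_j^\dagger L_j=\sum_jL_jL_j^\dagger$, and the generator (2) is unital. Its Hermitian part is $\mathcal L_s=\frac12\sum_j(\mathcal D_{L_j}+\mathcal D_{L_j^\dagger})$, whatever $H$ is. With $l_j=L_j/\sqrt\gamma$,
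$$
-\operatorname{tr}X^\dagger\mathcal L_s(X)=\frac\gamma4\sum_j\Big(\|[l_j,X]\|_2^2+\|[l_j^\dagger,X]\|_2^2\Big). \tag{19}
$$
We split $\mathfrak B(\mathcal H)$ into three orthogonal $\mathcal L_s$-invariant subspaces.

The first consists of the diagonal matrices. Here $\mathcal L_s$ is the symmetric exclusion process with rate $\gamma/2$ per bond. It has $N+1$ stationary modes, one for each magnetization. Its gap is at least that of the one-particle random walk [23], which is $\gamma(1-\cos(2\pi/N))\ge8\gamma/N^2$.

The second is spanned by $|0\cdots0\rangle\langle1\cdots1|$ and its adjoint. Here $\mathcal L_s$ vanishes.

The third is spanned by all other matrix units. The diagonal projectors $l_j^\dagger l_j$ and $l_jl_j^\dagger$ record the positions and orientations of the domain walls. These distinguish any two strings except the two constant ones. For $X$ in this subspace, it follows that
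$$
\|X\|_2^2\le\sum_j\Big(\|[l_j^\dagger l_j,X]\|_2^2+\|[l_jl_j^\dagger,X]\|_2^2\Big)\le4\sum_j\Big(\|[l_j,X]\|_2^2+\|[l_j^\dagger,X]\|_2^2\Big).
$$
By (19), $\mathcal L_s\le-\gamma/16$ there.

Proposition 1(3) thus applies with $r_0=N+3$ and $\Delta=\gamma/(2N^2)$. It shows that $\mathcal L$ is $(2N+6,\tau)$-reducible with $\tau=O(N^3/\gamma)$. Theorem 1(a) gives the claim. ∎

*Remark 2 (The XXZ center manifold).* An eigenoperator of $\mathcal L$ with imaginary eigenvalue makes (19) vanish, so $\dim\mathscr C\le N+3$. For the XXZ Hamiltonian, $N+3$ independent elements of $\mathscr C$ are exhibited in [1]. There they are proved to span $\mathscr C$ at zero in-plane coupling, and other values are checked numerically. The bound above shows that they span it for every coupling.
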